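# Greedy coordinate descent for weighted trace-penalty minimization: asymptotic optimality for Schrödinger-type matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted trace-penalty minimization (WTPM) of Gao, Li and Shen computes the lowest eigenvectors of a full configuration interaction matrix by coordinate descent. We analyze this method with exact line search, a greedy search over the whole column and no compression, started near the minimum. The matrix is a diagonal of at least polynomial growth plus a perturbation bounded by its square root. The target eigenvalues are simple, and no target eigenvector is a single determinant. If the tails of the sorted eigenvectors satisfy a doubling condition, the error after $m$ updates per column is $1+o(1)$ times the smallest error attainable with $m$ nonzeros per column. This holds for all admissible weights and all positive spectral gaps. Picking the largest decrease is optimal for the objective, and picking the largest gradient entry is optimal for the residual. A nonasymptotic version needs no doubling condition and has dimension-independent constants. For inversion-symmetric periodic Coulomb systems in plane waves, with any fixed number of electrons, the first rule gives energy errors $(\kappa^2+o(1))/m$, where $\kappa$ is an explicit sum of cusp amplitudes.

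**Keywords.** Eigensolver, weighted trace-penalty minimization, full configuration interaction, coordinate descent, best $m$-term approximation

**MSC codes.** 65F15, 41A46

## 1. Introduction

Full configuration interaction (FCI) expands many-electron states in Slater determinants and leads to the symmetric eigenvalue problem
$$Av_\ell=\lambda_\ell v_\ell,\qquad \ell=1,\dots,p .$$
The dimension $n$ is often too large to store one vector, and it is infinite in the complete basis limit. Sparse solvers therefore retain only selected determinants [9, 17]. With $m$ determinants per state there is a smallest possible error. The basic question about a solver is how close it comes to this error, and after how much work.

Existing guarantees fall into two groups. The first concerns iterations that update a whole vector and then truncate it. The adaptive eigensolver of Dahmen, Rohwedder, Schneider and Zeiser [2] attains the best $m$-term rate, up to constants that depend on the conditioning. The sparsified power method, as analyzed by Hajłasz, Musco, Weare and Webber [8], has a dimension-independent cost for compressible eigenvectors. Its guarantee requires oversampling by the inverse squares of the relative gap and of the initial overlap. Those authors expect such factors to be necessary for general matrices, and they ask what structure explains the practical success of selection methods.

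The second group concerns greedy coordinate descent. Li, Lu and Wang [11] prove local linear convergence, at a rate that depends on $n$ and on the gap. Li and Wu [12] extend the ground-state analysis to compression. Neither result compares the iterates with the best sparse vectors. Such a comparison is delicate because coordinate descent is a form of the *pure* greedy algorithm: it never solves the problem on the selected coordinates. For general dictionaries that algorithm can converge as slowly as $m^{-1/2}$ on a sum of two elements [3]. Known comparisons with the best $m$-term error assume small coherence [4] or reoptimize all selected coefficients [13].

For several states, Gao, Li and Shen [6] proposed the model
$$\min_{X\in\mathbb R^{n\times p}} f(X)=\tfrac12\operatorname{tr}(X^\top AX)+\tfrac14\|X^\top X-W\|_{\mathrm F}^2, \tag{1.1}$$
where $W$ is diagonal with distinct entries. (Their penalty parameter is scaled to one here.) The columns of its minimizers are individual eigenvectors, so each column can have its own sparse support. The weights worsen the condition number, and gradient descent slows down accordingly in their experiments. Their coordinate descent method nevertheless needs fewer operations than the other solvers tested. They leave open its convergence and the effect of the picking rule.

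In this paper we show that the condition number has no effect on the leading-order error of greedy coordinate descent. We work under Assumptions 1 and 2 below and start near the minimum.

1. Under a doubling condition on the eigenvector tails, $m$ updates per column give $1+o(1)$ times the best error possible with $m$ nonzeros per column (Theorem 3.6). For $p=1$, picking the largest decrease $m$ times is asymptotically as accurate as diagonalizing the best of all $m\times m$ principal submatrices.
2. Without the doubling condition, every algebraic bound on the best sparse error is inherited by the iterates, with the same leading constant (Theorem 3.5).
3. The picking rule determines which error is optimized. The largest decrease optimizes the objective, and the largest gradient entry optimizes the residual. Each rule can be worse by an unbounded factor in the other measure (Remark 3.7).
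4. For inversion-symmetric periodic Coulomb systems in plane waves, no sparsity hypothesis is needed, and both errors have exact asymptotic formulas (Theorem 4.1).

To our knowledge, even the best $m$-term *rate* had not been established for a coordinate descent eigensolver.

The analysis has three restrictions. The search runs over a whole column, as in [11, 12], whereas [6] searches only the neighbors of the previous row. The gradient is not compressed. Finally, cost is counted in coordinate updates, each of which accesses one column of $A$. We do not count the arithmetic within an update or a search.

Section 2 studies the model and its best sparse approximations. Section 3 analyzes the two picking rules. Section 4 treats Coulomb systems, and Section 5 concludes.

## 2. Model Analysis

### 2.1. Setting

Let $p<n\le\infty$, and let $\|\cdot\|$ denote the Euclidean or Frobenius norm.

**Assumption 1.** $A=D+B$, where $D=\operatorname{diag}(d_k)$ with $d_k\ge1$ and $B$ is real symmetric. For some $b,\nu\ge1$,
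$$\|Bx\|\le b\|D^{1/2}x\|\quad\text{for all }x,\qquad n_R:=\#\{k:d_k\le R\}\le bR^\nu\quad\text{for all }R\ge1 .$$

For electrons in a box, $D$ is one plus the kinetic energy. The two bounds are then Hardy's inequality and Weyl's bound. Principal submatrices, such as finite-basis FCI matrices, inherit the assumption with the same $b$ and $\nu$. If $n=\infty$, the Kato–Rellich theorem shows that $A$ is self-adjoint on the domain of $D$, and its resolvent is compact.

**Assumption 2.** The lowest eigenvalues satisfy $\lambda_1<\dots<\lambda_{p+1}$, and $W=\operatorname{diag}(w_1,\dots,w_p)$ with $w_1>\dots>w_p>\lambda_p$. The unit eigenvectors $V_p=(v_1,\dots,v_p)$ satisfy $\beta:=\max_{k,\ell}|(V_p)_{k\ell}|<1$.

Both assumptions are in force throughout. We call $p,b,\nu,\beta,W,\lambda_1,\dots,\lambda_{p+1}$ the *data*. The letter $C$ denotes constants depending only on the data, and in particular not on $n$. Put
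$$\|X\|_\pm=\|D^{\pm1/2}X\|,\qquad G(X)=\nabla f(X)=AX+X(X^\top X-W),\qquad e(X)=f(X)-\min f .$$
The objective is defined whenever $\|X\|_+<\infty$, and $\|G(X)\|<\infty$ if $X$ is finitely supported. By symmetry, $\|Bx\|_-\le b\|x\|$. From $Dv_\ell=\lambda_\ell v_\ell-Bv_\ell$ and $\|v_\ell\|_+^2\le\|Dv_\ell\|$ we get $\|DV_p\|\le C$.

We use two facts proved for finite $n$ in [6, Theorems 2.2 and 2.4]. First, the global minimizers are
$$X^*=V_p\operatorname{diag}(\pm s_1,\dots,\pm s_p),\qquad s_\ell=\sqrt{w_\ell-\lambda_\ell}. \tag{2.1}$$
Second, the smallest eigenvalue $\gamma_0$ of the Hessian at $X^*$ is positive and depends only on $W$ and $\lambda_1,\dots,\lambda_{p+1}$. Both facts extend to $n=\infty$: compress $A$ to the span of $v_1,\dots,v_{p+1}$ and the columns of the point or direction under consideration.

### 2.2. Neighborhood of the Global Minima

Given a minimizer $X^*$, write $Z=X-X^*$ and
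$$G(X)=DZ+\Phi(X),\qquad \Phi(X)=BZ+Z(X^\top X-W)+X^*(X^\top X-X^{*\top}X^*). \tag{2.2}$$

**Lemma 2.1.** There are $L,\gamma,\varrho,\varepsilon_0>0$, depending only on the data, with the following properties. Let $\mathcal B=\{X:\|X-X^*\|_+\le\varrho\}$.

(a) For $X,X'\in\mathcal B$,
$$\|\Phi(X)-\Phi(X')\|\le L\|X-X'\|_+,\qquad \|\Phi(X)-\Phi(X')\|_-\le L\|X-X'\| .$$

(b) $f$ is $\gamma$-strongly convex on $\mathcal B$ in the norm $\|\cdot\|_+$.

(c) Every $X$ with $e(X)<\varepsilon_0$ lies in the ball $\mathcal B$ of some minimizer, and each of its columns has at least two nonzeros. Two such points that differ in one entry lie in the same ball.

*Proof.* We take $\varrho\le1$. Part (a) follows from (2.2), because the terms other than $BZ$ are Lipschitz in $\|\cdot\|$ on bounded sets.

Let $\mathcal H$ be the Hessian form at $X^*$. Then $\mathcal H(U)\ge\gamma_0\|U\|^2$, and (a) gives $\mathcal H(U)\ge\frac12\|U\|_+^2-\frac{L^2}2\|U\|^2$. Hence
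$$\Big(1+\frac{L^2}{2\gamma_0}\Big)\mathcal H(U)\ge\tfrac12\|U\|_+^2 .$$
The Hessian form at $X\in\mathcal B$ differs from $\mathcal H(U)$ by at most $C\varrho\|U\|^2$. This proves (b) for small $\varrho$. We also require $\varrho<s_p\sqrt{1-\beta^2}$.

For (c), write $X=V_pY+U$ with $V_p^\top U=0$. Let $\hat f$ be the objective (1.1) for the $2p\times2p$ matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_p,\lambda_{p+1}I_p)$. Then
$$f(X)=\hat f\begin{pmatrix}Y\\(U^\top U)^{1/2}\end{pmatrix}+\tfrac12\operatorname{tr}\big(U^\top(A-\lambda_{p+1}I)U\big),$$
and the last term is nonnegative. The function $\hat f$ is coercive, depends only on the data, and has the minimizers given by (2.1). So, as $e(X)\to0$, the last term and $\|U\|$ tend to zero, and $Y$ approaches the set of matrices $\operatorname{diag}(\pm s_\ell)$. The modulus of this convergence depends only on the data. Since $\|U\|_+^2\le2\operatorname{tr}(U^\top AU)+b^2\|U\|^2$, the point $X$ lies in some $\mathcal B$ once $\varepsilon_0$ is small.

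Finally, a column of $X^*$ still has norm greater than $\varrho$ after any one entry is deleted. Distinct minimizers differ by twice such a column. This gives the remaining assertions. $\square$

Strong convexity and integration of (2.2) along a segment give, on $\mathcal B$,
$$\frac\gamma2\|Z\|_+^2\le e(X)\le\frac1{2\gamma}\|G(X)\|_-^2,\qquad \Big|e(X)-\tfrac12\|Z\|_+^2\Big|\le\frac L2\|Z\|_+\|Z\|, \tag{2.3}$$
$$\|G(X)-G(X')\|_-\le(1+L)\|X-X'\|_+ . \tag{2.4}$$

For a level $R\ge1$, call row $k$ *low* if $d_k\le R$ and *high* otherwise, and split any matrix accordingly as $U=U_{\rm lo}+U_{\rm hi}$. The level is used only in the analysis, and constants never depend on it. The next lemma shows that the ill-conditioning is confined to the low rows. It is in the spirit of Schatz's argument for lower-order terms [15].

**Lemma 2.2.** For $X\in\mathcal B$,
$$\|Z_{\rm lo}\|_++\|Z\|\le C\big(\|G(X)_{\rm lo}\|_-+R^{-1/2}\|Z\|_+\big), \tag{2.5}$$
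$$e(X)\ge\big(\tfrac12-CR^{-1/2}\big)\|Z_{\rm hi}\|_+^2+\tfrac\gamma4\|Z_{\rm lo}\|_+^2 . \tag{2.6}$$

*Proof.* Let $X'=X^*+Z_{\rm hi}\in\mathcal B$. We have $\|Z_{\rm hi}\|\le R^{-1/2}\|Z_{\rm hi}\|_+$ and $G(X')_{\rm lo}=\Phi(X')_{\rm lo}$. Therefore $\|G(X')_{\rm lo}\|_-\le LR^{-1/2}\|Z_{\rm hi}\|_+$. Strong convexity gives
$$\gamma\|Z_{\rm lo}\|_+^2\le\langle G(X)-G(X'),Z_{\rm lo}\rangle,$$
and (2.5) follows. It also gives
$$e(X)\ge e(X')-LR^{-1/2}\|Z_{\rm hi}\|_+\|Z_{\rm lo}\|_++\tfrac\gamma2\|Z_{\rm lo}\|_+^2 .$$
By (2.3), $e(X')\ge\frac12(1-LR^{-1/2})\|Z_{\rm hi}\|_+^2$. Young's inequality yields (2.6). $\square$

### 2.3. Best Sparse Approximation

Let $\Sigma_m$ be the set of matrices with at most $m$ nonzeros in each column. Let $\sigma_m(U)$ be the distance from $U$ to $\Sigma_m$, that is, the norm left after the $m$ largest entries of each column are deleted. The best objective error and the best residual near the minimum are
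$$\mathcal E(m)=\inf_{X\in\Sigma_m}e(X),\qquad \mathcal R(m)=\inf\{\|G(X)\|:X\in\Sigma_m,\ e(X)<\varepsilon_0\}.$$
We compare them with the tails
$$T_m=\sigma_m(D^{1/2}X^*)^2,\qquad Q_m=\sigma_m(DX^*),$$
which do not depend on the signs in (2.1).

**Lemma 2.3.** For $R\ge C$,
$$\mathcal E(m+n_R)\le\tfrac12(1+CR^{-1/2})T_m,\qquad \tfrac12T_{m+n_R}\le(1+CR^{-1/2})\mathcal E(m), \tag{2.7}$$
where the second inequality assumes $\mathcal E(m)<\varepsilon_0$. For fixed $A$ and $W$ there are numbers $\eta_R\to0$ such that every finitely supported $X\in\mathcal B$ satisfies
$$\|DZ_{\rm hi}\|\le(1+\eta_R)\|G(X)\| . \tag{2.8}$$
Consequently $Q_{m+n_R}\le(1+\eta_R)\mathcal R(m)$.

*Proof.* Form $X$ from $X^*$ by keeping the low rows and, in each column, the $m$ positions where $|D^{1/2}X^*|$ is largest. Then $Z=Z_{\rm hi}$ and $\|Z\|_+^2\le\min\{T_m,C/R\}$. So $X\in\mathcal B$, and (2.3) gives the first inequality.

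If $X\in\Sigma_m$, then $X_{\rm hi}+X^*_{\rm lo}\in\Sigma_{m+n_R}$. Hence
$$\|Z_{\rm hi}\|_+^2\ge T_{m+n_R},\qquad\|DZ_{\rm hi}\|\ge Q_{m+n_R}. \tag{2.9}$$
With (2.6), this gives the second inequality.

For (2.8), note that $\|DZ\|\le\|G(X)\|+L\|Z\|_+\le C\|G(X)\|$. By (2.2),
$$\|\Phi(X)_{\rm hi}\|\le\big(\|(BD^{-1})_{\rm hi}\|_{\rm op}+C/R\big)\|DZ\| .$$
The factor in parentheses tends to zero because $BD^{-1}$ is compact. The last assertion follows from (2.9). $\square$

## 3. Algorithms

### 3.1. Coordinate Descent

Let $E_{k\ell}$ be the matrix unit, and let $\Delta_{k\ell}(X)=f(X)-\min_{\alpha\in\mathbb R}f(X+\alpha E_{k\ell})$.

**Algorithm.** Start from $X^{(0)}\in\Sigma_{m_0}$ with $e(X^{(0)})<\varepsilon_0$. At step $j=0,1,\dots$, take the column $\ell=1+(j\bmod p)$ and do the following.

1. Pick a row $k$, breaking ties arbitrarily. The *energy rule* maximizes $\Delta_{k\ell}(X^{(j)})$. The *gradient rule* maximizes $|G(X^{(j)})_{k\ell}|$.
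2. Set $X^{(j+1)}=X^{(j)}+\alpha E_{k\ell}$, where $\alpha$ minimizes $f$ on this line.

Both rules are studied for $p=1$ in [11], and [6] uses the score of the gradient rule. A *sweep* consists of $p$ steps. We write $X_m=X^{(pm)}$, so that $X_m\in\Sigma_{m_0+m}$. From now on $C$ may also depend on $m_0$ and $\|G(X^{(0)})\|$.

Any finitely supported run along which $f$ tends to its minimum eventually meets the starting condition. Also, $e(X^*_{\rm lo})\le C/R$ for $R\ge C$. An admissible start can therefore be obtained by minimizing $f$ over a set of low rows whose size does not depend on $n$.

By Lemma 2.1(c), all iterates and all line minimizers stay in one ball $\mathcal B$.

**Lemma 3.1.** Let $X$ be an iterate, and let $X'$ result from exact line search in the entry $(k,\ell)$. Then $G(X')_{k\ell}=0$ and
$$\frac{G(X)_{k\ell}^2}{2(d_k+L\sqrt{d_k})}\le\Delta_{k\ell}(X)\le\frac{G(X)_{k\ell}^2}{2\gamma d_k},\qquad \frac\gamma2\|X'-X\|_+^2\le\Delta_{k\ell}(X).$$

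*Proof.* On the segment from $X$ to $X'$, the second derivative of $\alpha\mapsto f(X+\alpha E_{k\ell})$ lies in $[\gamma d_k,\ d_k+L\sqrt{d_k}]$ by Lemma 2.1. The first derivative vanishes at $X'$. Integration gives the three bounds. $\square$

Since $G(X)$ is square summable, the maxima in both rules are attained.

In the next two subsections we set $\theta=1/(8\nu)$ and consider integers $m,h$ with
$$m\ge C,\qquad m^{1-\theta}\le h\le m/7 . \tag{3.1}$$
The lower bound on $m$ is chosen so that $h\ge\max\{m_0,b\sqrt m\}$. In particular, $X_s\in\Sigma_{3h}$ for $s\le2h$.

### 3.2. Energy Rule

**Proposition 3.2.** Under the energy rule and (3.1),
$$e(X_m)\le\tfrac12T_{m-5h}+Cm^{-\theta}e(X_h).$$

*Proof.* Take $R=m^{4\theta}$, so that $n_R\le b\sqrt m$. Put $\bar e=e(X_h)$. For each iterate write $Y=D^{1/2}Z$ and $P=D^{-1/2}G$. Since $f$ decreases, every iterate from $X_h$ on satisfies
$$\|Y\|\le C\sqrt{\bar e},\qquad\|(P-Y)_{\rm hi}\|\le R^{-1/2}\|\Phi\|\le Cm^{-2\theta}\sqrt{\bar e}. \tag{3.2}$$

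*Step 1: a time at which the low rows are nearly solved.* Some $s\in[h,2h)$ satisfies $e(X_s)-e(X_{s+1})\le\bar e/h$. When a column is treated in this sweep, none of its entries offers a decrease larger than $\bar e/h$. By Lemma 3.1, all entries of that column of $P$ are then at most $C\sqrt{\bar e/h}$ in modulus. By Lemma 3.1 and (2.4), each step of the sweep changes $P$ by at most $C\sqrt{\bar e/h}$. Hence
$$\max_{k,\ell}|P_{k\ell}|\le C\sqrt{\bar e/h}\quad\text{at }X_s. \tag{3.3}$$
Thus $\|G(X_s)_{\rm lo}\|_-\le C\sqrt{n_R\bar e/h}\le Cm^{-\theta}\sqrt{\bar e}$. Let $\bar Y$ be the value of $Y_{\rm hi}$ at $X_s$. From (2.5) and (2.3),
$$e(X_s)\le\tfrac12\|\bar Y\|^2+Cm^{-\theta}\bar e. \tag{3.4}$$

*Step 2: comparison with sorting.* Let $N=m-s$ and $g=\lceil m^{1-2\theta}\rceil$. Fix a column. Let $a_1\ge a_2\ge\cdots$ be the moduli of its entries in $\bar Y$, padded with zeros if necessary. By (3.2) and (3.3),
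$$\sum_{i\le g}a_i^2\le C(g/h+m^{-4\theta})\bar e\le Cm^{-\theta}\bar e. \tag{3.5}$$

Consider the $i$th update of this column after $X_s$, and suppose $a_{i+g}>0$. At least $g$ of the entries corresponding to $a_1,\dots,a_{i+g}$ have not been changed since $X_s$. By (3.2) at the current iterate, one of them satisfies
$$|P_{k\ell}-Y_{k\ell}|\le\zeta:=Cm^{-2\theta}\sqrt{\bar e/g}.$$
This entry is high, so Lemma 3.1 shows that the greedy update decreases $f$ by at least
$$\tfrac12(1-Lm^{-2\theta})\max\{a_{i+g}-\zeta,0\}^2 .$$
This bound is trivial if $a_{i+g}=0$.

Now sum over $i\le N$. We use $\max\{a-\zeta,0\}^2\ge a^2-2a\zeta$, the bound (3.5), and
$$\zeta\sum_{i\le N}a_{i+g}\le\zeta\sqrt m\,\|\bar Y\|\le Cm^{-\theta}\bar e .$$
The $N$ updates of this column decrease $f$ by at least $\frac12\sum_{i\le N}a_i^2-Cm^{-\theta}\bar e$.

Summing over the columns and using (3.4), we obtain $e(X_m)\le\frac12\sigma_N(\bar Y)^2+Cm^{-\theta}\bar e$. Finally, $N\ge m-2h$ and $X_s\in\Sigma_{3h}$, so
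$$\sigma_N(\bar Y)^2\le\sigma_N\big(D^{1/2}(X_s-X^*)\big)^2\le T_{m-5h}.\qquad\square$$

### 3.3. Gradient Rule

The residual is not monotone, and the gradient rule could conceivably spend most of its steps revisiting old entries. An updated entry regains a nonzero gradient only through changes in $\Phi$. We therefore bound the variation of $\Phi$ along the path.

For an interval of iteration indices $I=[i,j]$, put $\delta_I=f(X^{(i)})-f(X^{(j)})$. Let $\mathrm{Var}_I$ be the matrix with entries
$$(\mathrm{Var}_I)_{k\ell}=\max\Big(\sum_r\big|\Phi(X^{(j_r)})_{k\ell}-\Phi(X^{(i_r)})_{k\ell}\big|^2\Big)^{1/2},$$
where the maximum is over families of nonoverlapping intervals $[i_r,j_r]\subset I$.

The next proof uses the Rademacher–Menshov dyadic decomposition in its variational form [10]. Its displacement inequality is of a type familiar from products of projections [14].

**Lemma 3.3.** Under the gradient rule, for $K\ge3$ and $I\subset[0,K]$,
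$$\|\mathrm{Var}_I\|\le C(\log K)^{\nu+2}\sqrt{\delta_I}.$$

*Proof.* Let $\Gamma$ be the least number such that
$$\|X^{(j)}-X^{(i)}\|_+\le\Gamma\sqrt{\delta_{[i,j]}}\qquad(0\le i\le j\le K).$$
It is finite by Lemma 3.1 and the Cauchy–Schwarz inequality. Fix $I\subset[0,K]$ and a level $R\ge1$.

*Step 1: variation in terms of $\Gamma$.* Each subinterval of $I$ is a union of dyadic intervals $[a2^u,(a+1)2^u]$, with at most two of each length. Let $\Phi_J$ be the increment of $\Phi$ over $J$. Minkowski's inequality gives, entrywise,
$$\mathrm{Var}_I\le\sum_{0\le u\le\log_2K}\Big(2\sum_{J\subset I\text{ dyadic},\ |J|=2^u}|\Phi_J|^2\Big)^{1/2}.$$
Since $\|\Phi_J\|^2\le L^2\Gamma^2\delta_J$ and $\delta$ is additive,
$$\|\mathrm{Var}_I\|\le C\,\Gamma\log K\,\sqrt{\delta_I}. \tag{3.6}$$

*Step 2: high rows.* Immediately after an entry is updated, $d_kZ_{k\ell}=-\Phi_{k\ell}$. Its total change over a subinterval of $I$ is therefore its first increment plus a term of modulus at most $(\mathrm{Var}_I)_{k\ell}/d_k$. By Lemma 3.1, the high part of the displacement has $\|\cdot\|_+$-norm at most $\sqrt{2\delta_I/\gamma}+R^{-1/2}\|\mathrm{Var}_I\|$. This is at most
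$$\Xi:=C\big(R^{(\nu+1)/2}+R^{-1/2}\Gamma\log K\big)\sqrt{\delta_I}.$$
Every single step in $I$ also has $\|\cdot\|_+$-length at most $\Xi$.

*Step 3: low rows.* Suppose a step in $I$ picks a low entry of column $\ell$. By Lemma 3.1, the picked gradient entry has modulus at most $C\sqrt{R\delta_I}$, and it is the largest in its column. For a suitable constant in $\Xi$, the low part of column $\ell$ of $G$ therefore has norm at most $\Xi$ just before this step.

We claim that the displacement over a subinterval $[i',j']\subset I$ has $\|\cdot\|_+$-norm at most $C_u\Xi$ if low entries are picked in at most $u$ columns during that subinterval. Here $C_u$ depends only on $u,L,\gamma$. The case $u=0$ is Step 2.

Suppose exactly $u\ge1$ columns have low picks, and let $\ell$ be one of them. The induction hypothesis applies before the first low pick in column $\ell$, and also after the last one. By (2.4), the low part of column $\ell$ of $G$ has $\|\cdot\|_-$-norm at most $C\Xi$ at both $X^{(i')}$ and $X^{(j')}$.

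Let $U=X^{(j')}-X^{(i')}$. Then $U_{\rm lo}$ is supported in these $u$ columns, so
$$\gamma\|U\|_+^2\le\big\langle G(X^{(j')})-G(X^{(i')}),\,U_{\rm lo}+U_{\rm hi}\big\rangle\le C\Xi\|U\|_++(1+L)\|U\|_+\Xi .$$
This proves the claim.

*Step 4: absorption.* The claim with $u=p$ holds for every $I$. Hence
$$\Gamma\le C_1\big(R^{(\nu+1)/2}+R^{-1/2}\Gamma\log K\big),$$
with $C_1\ge1$ independent of $R$ and $K$. Choosing $R=(2C_1\log K)^2$ gives $\Gamma\le C(\log K)^{\nu+1}$. Now apply (3.6). $\square$

**Proposition 3.4.** Under the gradient rule and (3.1),
$$\|G(X_m)\|\le Q_{m-5h}+Cm^{-\theta}\|G(X_h)\| .$$

*Proof.* Put $\Lambda=(\log m)^{\nu+2}$ and $\bar g=\|G(X_h)\|$. For a starting sweep $s\le m$, let
$$Y=D(X_s-X^*),\qquad M=|\Phi(X_s)|+\mathrm{Var}_{[ps,pm]},$$
with entrywise modulus. Lemma 3.3 gives $\|M\|\le C\Lambda\sqrt{e(X_s)}$. Between $X_s$ and $X_m$, every entry has two properties.

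- (i) Up to its first update, $|G_{k\ell}-Y_{k\ell}|\le M_{k\ell}$.
- (ii) After its first update, $|G_{k\ell}|\le M_{k\ell}$. The squares of the gradient values at which it is picked again sum to at most $M_{k\ell}^2$.

Property (i) follows from (2.2). Property (ii) holds because $G_{k\ell}$ equals the change in $\Phi_{k\ell}$ since the latest update of that entry.

*Step 1: the objective error is much smaller than the squared residual.* Take $s=h$. By (2.2) and (2.3), $\|Y\|\le C\bar g$ and $\|M\|\le C\Lambda\bar g$. By (i) and (ii), the squares of all picked gradient values sum to at most $C\Lambda^2\bar g^2$. Hence, in the sweep following some $X_{s'}$ with $s'\in[h,2h)$, every picked value has modulus at most $C\Lambda\bar g/\sqrt h$.

By Lemma 3.1, the $\|\cdot\|_+$-lengths of these steps obey a bound of the same form. A step affects the other columns of $G$ only through $\Phi$. So all entries of $G(X_{s'})$ have modulus at most $C\Lambda\bar g/\sqrt h$. Also $\|G(X_{s'})\|\le C\Lambda\bar g$ by (i) and (ii). With $R=h^{1/(\nu+1)}$,
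$$e(X_{2h})\le C\|G(X_{s'})\|_-^2\le C\Lambda^2\Big(\frac{n_R}h+\frac1R\Big)\bar g^2\le C\Lambda^2h^{-1/(\nu+1)}\bar g^2 . \tag{3.7}$$

*Step 2: comparison with sorting.* Now take $s=2h$ and $N=m-2h$. Fix a column, and let $y$ and $u$ be the corresponding columns of $Y$ and $M$. Let $S$ be the set of rows picked in its $N$ updates, and let $\tau$ be the smallest picked modulus.

By (i) and the greedy choice, $|y_k|\ge\tau-u_k$ on $S$ and $|y_k|\le\tau+u_k$ off $S$. So there is a vector $\tilde y$ with $|\tilde y-y|\le u$ such that $|\tilde y_k|\ge\tau$ on $S$ and $|\tilde y_k|\le\tau$ off $S$. By (ii), the repeated picks satisfy $(N-|S|)\tau^2\le\|u\|^2$. Therefore
$$\|\tilde y_{S^c}\|^2\le\sigma_N(\tilde y)^2+(N-|S|)\tau^2\le\sigma_N(\tilde y)^2+\|u\|^2 .$$
By (i) and (ii), this column of $G(X_m)$ has norm at most
$$\|y_{S^c}\|+\|u\|\le\sigma_N(y)+4\|u\| .$$
Combining the columns, and using $X_{2h}\in\Sigma_{3h}$ and (3.7), we get
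$$\|G(X_m)\|\le Q_{m-5h}+C\Lambda^2h^{-1/(2\nu+2)}\bar g .$$
Since $h^{-1/(2\nu+2)}\le m^{-7\theta/4}$, the logarithmic factor is absorbed. $\square$

### 3.4. Optimality

For a nonnegative sequence $a$ and $q>0$, define
$$a^{[q]}(m)=\max_{1\le k\le m}(k/m)^q\,a(k).$$
This is the least majorant of $a$ whose product with $m^q$ is nondecreasing.

**Theorem 3.5 (Dimension-independent bounds).** Let Assumptions 1 and 2 hold with $n\le\infty$, and let $X^{(0)}\in\Sigma_{m_0}$ satisfy $e(X^{(0)})<\varepsilon_0$. Let $q>0$ and $c=1/(8\nu(q+1))$. Then, for all $m\ge1$,
$$e(X_m)\le(1+Cm^{-c})\,\mathcal E^{[q]}(m)\qquad\text{under the energy rule,}$$
$$\|G(X_m)\|\le(1+Cm^{-c})\,Q^{[q]}(m)\qquad\text{under the gradient rule.}$$
The constant $C$ depends only on the data, $q$, $m_0$ and $\|G(X^{(0)})\|$.

*Proof.* Take $h=\lceil m^{1-c}\rceil$, which satisfies (3.1) for large $m$. For the energy rule, combine Proposition 3.2 with (2.7) at the level $R=m^{4\theta}$. Since $n_R\le h$ and $m-6h\ge m_0$,
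$$e(X_m)\le(1+Cm^{-\theta})\,\mathcal E(m-6h)+Cm^{-\theta}e(X_h).$$
Let $\psi=\mathcal E^{[q]}$ and $u_m=e(X_m)/\psi(m)$. For $k\le m$ we have $\psi(k)\le(m/k)^q\psi(m)$. As $\theta-cq=c$,
$$u_m\le(1+Cm^{-\theta})(1-6h/m)^{-q}+Cm^{-\theta+cq}u_h\le1+Cm^{-c}(1+u_h). \tag{3.8}$$

Choose $m_1$ such that (3.8) holds with $Cm^{-c}\le\frac12$ for all $m\ge m_1$. Lemma 2.1(c) gives $\psi(m)\ge m^{-q}\mathcal E(1)\ge m^{-q}\varepsilon_0$, so $u_m\le m_1^q$ for $m<m_1$. By induction, $u_m\le\max\{3,m_1^q\}$ for all $m$. Substituting this into (3.8), and enlarging $C$ for $m<m_1$, proves the first bound.

For the gradient rule, apply the same argument to Proposition 3.4 with $\psi=Q^{[q]}$. The initial ratios are bounded for two reasons. First, $Q_1\ge s_p\sqrt{1-\beta^2}$. Second, one step multiplies $\|G\|$ by at most $1+L/\gamma$, because it zeroes the picked entry and changes the others only through $\Phi$. $\square$

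In particular, a bound $\mathcal E(m)\le Mm^{-q}$ for all $m$ implies $e(X_m)\le(1+Cm^{-c})Mm^{-q}$, however large $q$ is. The gaps and weights affect this comparison only through the constant in the lower-order term.

Call a sequence $a$ *doubling* if $a(m)\le K_0\,a(2m)$ for some $K_0$ and all $m\ge1$. Any sequence comparable to a power of $m$ is doubling.

**Theorem 3.6 (Asymptotic optimality).** Let the hypotheses of Theorem 3.5 hold with $n=\infty$. Let $\rho_\ell(m)$ be the Rayleigh quotient of column $\ell$ of $X_m$.

(a) Suppose $\sigma_m(D^{1/2}V_p)$ is doubling. Under the energy rule,
$$\lim_{m\to\infty}\frac{e(X_m)}{\mathcal E(m)}=1,\qquad \rho_\ell(m)-\lambda_\ell=\sigma_m(D^{1/2}v_\ell)^2+o\big(\sigma_m(D^{1/2}V_p)^2\big).$$
If $p=1$ and $\lambda(m)$ is the infimum of the lowest eigenvalues of all $m\times m$ principal submatrices of $A$, then
$$\lim_{m\to\infty}\frac{\rho_1(m)-\lambda_1}{\lambda(m)-\lambda_1}=1 .$$

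(b) Suppose $\sigma_m(DV_p)$ is doubling. Under the gradient rule,
$$\lim_{m\to\infty}\frac{\|G(X_m)\|}{\mathcal R(m)}=\lim_{m\to\infty}\frac{\|G(X_m)\|}{Q_m}=1 .$$

*Proof.* (a) The sequence $T_m=\sum_\ell s_\ell^2\sigma_m(D^{1/2}v_\ell)^2$ is positive and doubling. Its differences $T_m-T_{m+1}$ are nonincreasing. Hence, for some $q\ge1$,
$$T_m-T_{m+1}\le\frac2mT_{\lceil m/2\rceil}\le\frac qmT_{m+1}.$$
By Bernoulli's inequality, $m^qT_m$ is nondecreasing. In particular, $T_{m+k}\sim T_m$ for fixed $k$. Letting first $m$ and then $R$ tend to infinity in (2.7) gives $\mathcal E(m)\sim T_m/2$.

It follows that $\mathcal E^{[q+1]}(m)\sim T_m/2$. Indeed, bounded values of $k$ contribute $O(m^{-q-1})=o(T_m)$ to the maximum, and for large $k$ we use $(k/m)^qT_k\le T_m$. Theorem 3.5 and the lower bound $e(X_m)\ge\mathcal E(m+m_0)$ now give $e(X_m)\sim T_m/2\sim\mathcal E(m)$.

Let $Z=X_m-X^*$. For large fixed $R$, (2.6) and (2.9) give $\limsup_m\|Z_{\rm lo}\|_+^2/T_m\le CR^{-1/2}$. Since $\|Z\|^2\le\|Z_{\rm lo}\|_+^2+\|Z\|_+^2/R$, we obtain $\|Z\|^2=o(T_m)$. Then $\|Z\|_+^2\sim T_m$ by (2.3).

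Each column $z_\ell$ of $Z$ satisfies
$$\|z_\ell\|_+^2\ge s_\ell^2\sigma_{m+m_0}(D^{1/2}v_\ell)^2\ge s_\ell^2\sigma_m(D^{1/2}v_\ell)^2-(T_m-T_{m+m_0}).$$
Summing over $\ell$ shows that each of these bounds is an equality up to $o(T_m)$. For the column $x_\ell$ of $X_m$ we have $\|x_\ell\|\to s_\ell$ and
$$(\rho_\ell(m)-\lambda_\ell)\|x_\ell\|^2=z_\ell^\top(A-\lambda_\ell I)z_\ell=\|z_\ell\|_+^2+O(\|z_\ell\|_+\|z_\ell\|). \tag{3.9}$$
This proves the formula for $\rho_\ell(m)$.

If $p=1$ and $x$ has Rayleigh quotient $\rho<w_1$, then $\min_\alpha f(\alpha x)=\frac14w_1^2-\frac14(w_1-\rho)^2$. Hence $\mathcal E(m)\sim\frac12s_1^2(\lambda(m)-\lambda_1)$, which gives the last limit in (a).

(b) The first argument above, applied to $Q_m^2$, shows that $m^qQ_m$ is nondecreasing for some $q$. So $Q^{[q]}=Q$, and $\|G(X_m)\|\le(1+o(1))Q_m$. Lemma 2.3 gives $\mathcal R(m)\ge(1-o(1))Q_m$. Since $\mathcal R(m+m_0)\le\|G(X_m)\|$, the three sequences are asymptotically equal. $\square$

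**Remark 3.7 (The two rules are not interchangeable).** Let $p=1$. Take two families of rows indexed by $j\ge1$, and a unit vector $v$. In the first family set $d=j^2$ and $v=aj^{-4}$. In the second set $d=j^6$ and $v=aj^{-7}$. The matrix $A=(I-vv^\top)D(I-vv^\top)$ differs from $D$ by a bounded operator. It satisfies both assumptions with $v_1=v$, $\lambda_1=0$ and $w_1=1$.

Here $T_m\sim a^2/(5m^5)$ is governed by the first family, and $Q_m^2\sim a^2/m$ by the second. Let $X_m$ have $m'$ and $m''$ nonzeros in the two families.

Under the gradient rule, Theorem 3.6(b) and (2.8) force $m''\sim m$. Then $m'=o(m)$, and (2.3) gives $e(X_m)/\mathcal E(m)\to\infty$. Under the energy rule, Theorem 3.6(a) and (2.6) force $m'\sim m$. Then $m''=o(m)$, and (2.8) gives $\|G(X_m)\|/\mathcal R(m)\to\infty$.

## 4. Performance in Coulomb Systems

We now compute the tails for the electronic Hamiltonian. Approximation rates with exponents independent of the number of electrons are known for sparse grids [7]. Best $m$-term approximation of correlation factors is studied in [5], and the plane-wave Galerkin error in [1]. Here we obtain the exact leading constant, and we obtain it for the iterates of the algorithm.

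Consider $N_{\rm e}\ge2$ electrons in a periodic cube of volume $\Omega$, with momenta $\mathbf k\in2\pi\Omega^{-1/3}\mathbb Z^3$ and spins $\varsigma$. Let the nuclei have charges $\zeta_a$ and positions $\mathbf r_a$, arranged symmetrically under inversion so that the matrix is real. The electron gas, with no nuclei, is included. With $\chi(\mathbf q)=\sum_a\zeta_a\cos(\mathbf q\cdot\mathbf r_a)$, the Hamiltonian is
$$\hat H=\sum_{\mathbf k,\varsigma}\frac{|\mathbf k|^2}2\hat a^\dagger_{\mathbf k\varsigma}\hat a_{\mathbf k\varsigma}+\sum_{\mathbf q\ne0}\frac{4\pi}{\Omega|\mathbf q|^2}\Big(\frac12\sum_{\mathbf k,\mathbf k',\varsigma,\varsigma'}\hat a^\dagger_{\mathbf k+\mathbf q,\varsigma}\hat a^\dagger_{\mathbf k'-\mathbf q,\varsigma'}\hat a_{\mathbf k'\varsigma'}\hat a_{\mathbf k\varsigma}-\chi(\mathbf q)\sum_{\mathbf k,\varsigma}\hat a^\dagger_{\mathbf k+\mathbf q,\varsigma}\hat a_{\mathbf k\varsigma}\Big).$$

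Let $A$ be its matrix on an infinite set of plane-wave determinants spanning an invariant subspace, for example a sector of fixed spin projection. Let $D$ be one plus the kinetic energy. Assumption 1 holds with $\nu=3N_{\rm e}/2$, by Hardy's inequality and a lattice point count. In this section constants may depend on the system.

For $v\in\ell^1$, define the *cusp amplitudes*
$$F_{J\varsigma}(\mathbf k)=\sum_{\mathbf k'}\chi(\mathbf k-\mathbf k')\langle J|\hat a_{\mathbf k'\varsigma}|v\rangle,\qquad c_{J\mathbf p}=\sum_{\mathbf k'}\langle J|\hat a_{\mathbf p-\mathbf k',\downarrow}\hat a_{\mathbf k'\uparrow}|v\rangle .$$
Here $J$ runs over determinants with $N_{\rm e}-1$ and $N_{\rm e}-2$ electrons, respectively. These amplitudes describe the wavefunction where an electron meets a nucleus or another electron.

Each $F_{J\varsigma}$ is a real trigonometric polynomial in $\mathbf k$. All its powers have means over large lattice balls, so its values have a limiting distribution. Write $\operatorname{av}$ for the mean, and set
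$$\kappa(v)=\frac2{3\pi}\Big(\sqrt2\sum_{J,\varsigma}\operatorname{av}|F_{J\varsigma}|+\sum_{J,\mathbf p}|c_{J\mathbf p}|\Big),$$
$$\kappa'(v)=\frac{4\pi}\Omega\Big[\frac\Omega{6\pi^2}\Big(\sum_{J,\varsigma}\operatorname{av}|F_{J\varsigma}|^{3/2}+\sum_{J,\mathbf p}|c_{J\mathbf p}|^{3/2}\Big)\Big]^{2/3}.$$
Both are seminorms bounded by $C\|v\|_{\ell^1}$.

**Theorem 4.1.** Let $A$ be as above, let Assumption 2 hold, and let $X^{(0)}$ be finitely supported with $e(X^{(0)})<\varepsilon_0$. Then $v_1,\dots,v_p\in\ell^1$. Under the energy rule,
$$\lim_{m\to\infty}m\big(\rho_\ell(m)-\lambda_\ell\big)=\kappa(v_\ell)^2,\qquad\ell=1,\dots,p .$$
Under the gradient rule,
$$\lim_{m\to\infty}m^{1/3}\|G(X_m)\|^2=3\sum_{\ell=1}^p(w_\ell-\lambda_\ell)\,\kappa'(v_\ell)^2 .$$

Step 1 of the proof adapts to $\ell^r$, $r<1$, the type of Fourier argument used for Barron regularity in [18]. Step 4 is the Birman–Solomyak perturbation principle, which Sobolev [16] applied to cusps in density matrices.

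*Proof.* Fix an eigenpair $(\lambda,v)$ and put $B_\lambda=\lambda I-B$, so that $Dv=B_\lambda v$. Let $a_j(u)$ be the $j$th largest modulus among the entries of $u$. We first prove
$$j\,a_j(D^{1/2}v)\to\kappa(v),\qquad j^{2/3}a_j(Dv)\to\kappa'(v). \tag{4.1}$$

Apart from a bounded diagonal term, the column of $B_\lambda$ at a determinant $I$ is a sum of at most $N_{\rm e}^2$ vectors of the form $\sum_{\mathbf q\ne0}b_{\mathbf q}|I(\mathbf q)\rangle$. In each of them a determinant occurs at most twice, and
$$|b_{\mathbf q}|\le C|\mathbf q|^{-2},\qquad d_{I(\mathbf q)}\ge1+\tfrac12|\mathbf k+\mathbf q|^2 \tag{4.2}$$
for some momentum $\mathbf k$ occupied in $I$.

*Step 1: $v\in\ell^r$ for $r=7/8$.* Let $P=(D^{-1}B_\lambda)_{\rm hi}$. By (4.2), the $r$th powers of the moduli in any column of $P$ sum to at most
$$CR^{-1/8}\Big(1+\sup_{\mathbf k}\sum_{\mathbf q\ne0}|\mathbf q|^{-7/4}(1+|\mathbf k+\mathbf q|)^{-3/2}\Big)\le CR^{-1/8},$$
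because $7/4+3/2>3$. Also $\|P\|_{\rm op}\le CR^{-1/2}$ on $\ell^2$. For large $R$, the operator $P$ is thus a contraction on both $\ell^r$ and $\ell^2$. From $v=v_{\rm lo}+Pv$ we get $v=\sum_{i\ge0}P^iv_{\rm lo}\in\ell^r\subset\ell^1$.

*Step 2: weak-type bounds.* If $|\mathbf q|^{-2}(1+|\mathbf k+\mathbf q|)^{-1}>\tau$, then $|\mathbf q|$ or $1+|\mathbf k+\mathbf q|$ is less than $\tau^{-1/3}$. At most $C/\tau$ nonzero momenta $\mathbf q$ have this property. So every column $u$ of $D^{-1/2}B_\lambda$ satisfies $a_j(u)\le C/j$.

By the $r$-triangle inequality, the $r$th powers of the moduli of any $j$ entries of $D^{-1/2}B_\lambda x$ sum to at most $Cj^{1-r}\|x\|_{\ell^r}^r$. The same argument applies to $B_\lambda$, whose columns satisfy $a_j\le Cj^{-2/3}$. Hence
$$a_j(D^{-1/2}B_\lambda x)\le Cj^{-1}\|x\|_{\ell^r},\qquad a_j(B_\lambda x)\le Cj^{-2/3}\|x\|_{\ell^r}. \tag{4.3}$$

*Step 3: finitely supported vectors.* Let $\phi$ be finitely supported, with cusp amplitudes $F$ and $c$. Outside a finite set, $B_\lambda\phi$ is supported on finitely many disjoint families of determinants, each indexed by a large momentum $\mathbf k$. Using $|\mathbf k-\mathbf k'|^{-2}=|\mathbf k|^{-2}+O(|\mathbf k|^{-3})$, we find three types of family.

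- On $\hat a^\dagger_{\mathbf k\varsigma}|J\rangle$, the entry has modulus $\frac{4\pi}\Omega|F_{J\varsigma}(\mathbf k)||\mathbf k|^{-2}+O(|\mathbf k|^{-3})$, and $d=\frac12|\mathbf k|^2+O(1)$.
- On $\hat a^\dagger_{\mathbf k\uparrow}\hat a^\dagger_{\mathbf p-\mathbf k,\downarrow}|J\rangle$, it has modulus $\frac{4\pi}\Omega|c_{J\mathbf p}||\mathbf k|^{-2}+O(|\mathbf k|^{-3})$, and $d=|\mathbf k|^2+O(|\mathbf k|)$.
- On pairs of equal spin it is $O(|\mathbf k|^{-3})$, because $\sum_{\mathbf k'}\hat a_{\mathbf p-\mathbf k',\varsigma}\hat a_{\mathbf k'\varsigma}=0$ by anticommutation. Again $d=|\mathbf k|^2+O(|\mathbf k|)$.

The lattice has asymptotically $\Omega K^3/(6\pi^2)$ points in the ball of radius $K$. A trigonometric polynomial $F$ has the same limiting distribution on every dilated shell as on balls. Splitting into thin shells therefore gives, for $t>0$,
$$\lim_{\tau\to0}\tau^t\,\#\{\mathbf k\ne0:|F(\mathbf k)|\,|\mathbf k|^{-3/t}>\tau\}=\frac\Omega{6\pi^2}\operatorname{av}|F|^t .$$
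Apply this with $t=1$ to the leading terms of $D^{-1/2}B_\lambda\phi$, and with $t=3/2$ to those of $B_\lambda\phi$. The counts of disjoint families add.

The remainders lie in $\ell^1$ and $\ell^{3/2}$, respectively, so their rearrangements are $o(j^{-1/t})$. They do not affect the limits, because
$$a_j(u+u')\le a_{\lceil(1-\epsilon)j\rceil}(u)+a_{\lceil\epsilon j\rceil}(u'),\qquad0<\epsilon<1 . \tag{4.4}$$
We conclude that $j\,a_j(D^{-1/2}B_\lambda\phi)\to\kappa(\phi)$ and $j^{2/3}a_j(B_\lambda\phi)\to\kappa'(\phi)$.

*Step 4: passage to the limit.* Approximate $v$ in $\ell^r$ by its finite truncations $\phi$. Apply (4.3) to $v-\phi$, and use (4.4) in both directions. Let $j\to\infty$, then $\phi\to v$, and then $\epsilon\to0$. Since $\kappa$ and $\kappa'$ are continuous on $\ell^1$, this proves (4.1). Summing squares gives
$$m\,\sigma_m(D^{1/2}v)^2\to\kappa(v)^2,\qquad m^{1/3}\sigma_m(Dv)^2\to3\kappa'(v)^2 .$$

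*Step 5: the iterates.* The seminorms $\kappa$ and $\kappa'$ vanish together. If some $\kappa(v_\ell)$ is positive, both doubling conditions hold, and Theorem 3.6 gives the result.

Otherwise, $\mathcal E(m)=o(m^{-1})$ by (2.7), and $Q_m=o(m^{-1/6})$. The envelopes $\mathcal E^{[2]}$ and $Q^{[2]}$ obey the same bounds. Theorem 3.5, (2.3) and (3.9) then show that all the stated limits are zero. $\square$

The exponent of the energy error is thus independent of the number of electrons, and its leading constant contains neither the weights nor the gaps. That constant may still grow quickly with $N_{\rm e}$.

## 5. Conclusion

Under Assumptions 1 and 2 and a doubling condition, greedy coordinate descent for WTPM, started near the minimum, needs asymptotically one update per determinant of the best sparse approximation. It does so without orthogonalization, truncation or repeated diagonalization. The poor conditioning caused by small gaps and by the weights is confined to relatively few low rows, and its effect on the error is of lower order. The picking rule matters at leading order: the energy rule is optimal for the objective, and the gradient rule for the residual.

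Several questions remain. The exponent $c$ in Theorem 3.5 is small, and we have not determined when the asymptotic regime begins for realistic molecules. Degenerate target eigenvalues and molecules in the whole space are not covered. It is also open whether the neighbor search and the compression of [6] can be arranged to preserve the constant one.

## References

[1] D. W. Berry, A. Tikku, S. Simon and R. Babbush, *Basis-set error bounds for first-quantised quantum simulation of chemistry*, arXiv:2610.35205, 2026.

[2] W. Dahmen, T. Rohwedder, R. Schneider and A. Zeiser, *Adaptive eigenvalue computation: complexity estimates*, Numer. Math., 110 (2008); arXiv:0711.1070.

[3] R. A. DeVore and V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math., 5 (1996).

[4] D. L. Donoho, M. Elad and V. N. Temlyakov, *On Lebesgue-type inequalities for greedy approximation*, J. Approx. Theory, 147 (2007).

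[5] H.-J. Flad, W. Hackbusch and R. Schneider, *Best N-term approximation in electronic structure calculations. II. Jastrow factors*, ESAIM Math. Model. Numer. Anal., 41 (2007).

[6] W. Gao, Y. Li and H. Shen, *Weighted trace-penalty minimization for full configuration interaction*, arXiv:2301.07270, 2023.

[7] M. Griebel and J. Hamaekers, *Sparse configuration interaction for the electronic Schrödinger equation revisited: complete basis set limit complexity and quantum-encoding impact*, arXiv:2606.20385, 2026.

[8] N. Hajłasz, C. Musco, J. Weare and R. J. Webber, *Dimension-independent eigenvalue approximation for sparse matrices*, arXiv:2610.14620, 2026.

[9] B. Huron, J. P. Malrieu and P. Rancurel, *Iterative perturbation calculations of ground and excited state energies from multiconfigurational zeroth-order wavefunctions*, J. Chem. Phys., 58 (1973).

[10] A. Lewko and M. Lewko, *Estimates for the square variation of partial sums of Fourier series and their rearrangements*, J. Funct. Anal., 262 (2012).

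[11] Y. Li, J. Lu and Z. Wang, *Coordinatewise descent methods for leading eigenvalue problem*, SIAM J. Sci. Comput., 41 (2019).

[12] Y. Li and Q. Wu, *The convergence and error analysis of coordinate descent methods with compression for full configuration interaction*, arXiv:2607.24319, 2026.

[13] E. Livshitz and V. Temlyakov, *Sparse approximation and recovery by greedy algorithms*, arXiv:1303.3595, 2013.

[14] M. Sakai, *Strong convergence of infinite products of orthogonal projections in Hilbert space*, Appl. Anal., 59 (1995).

[15] A. H. Schatz, *An observation concerning Ritz–Galerkin methods with indefinite bilinear forms*, Math. Comp., 28 (1974).

[16] A. V. Sobolev, *Eigenvalue asymptotics for the one-particle density matrix*, Duke Math. J., 171 (2022).

[17] Z. Wang, Y. Li and J. Lu, *Coordinate descent full configuration interaction*, J. Chem. Theory Comput., 15 (2019).

[18] H. Yserentant, *The regularity of electronic wave functions in Barron spaces*, arXiv:2502.17950, 2025.
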